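# Shrinkage Towards Convex Restrictions and Penalties at a Constant Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator that imposes inequality constraints or a convex penalty can be far more accurate than the unrestricted estimator, or far less. We show that the gain can be had without the loss. Consider a Gaussian model with any covariance matrix $\Omega$ and any quadratic loss matrix $W$. For every efficiently weighted convex constrained or penalized estimator we construct an explicit shrinkage estimator with two properties. Its risk never exceeds that of the unrestricted estimator, and at every parameter value it exceeds the risk of the best weighted average of the two by at most $7\phi_{\max}(W\Omega)$. The constant 7 does not depend on the dimension, the constraints or the penalty. With 14 in place of 7 the result holds for every 1-Lipschitz estimator, and it fails for every larger Lipschitz constant. Inefficiently weighted convex estimators are covered with a constant that depends only on condition numbers. For extremum estimators under inequality constraints, we obtain a feasible estimator that is asymptotically no worse than the unrestricted one and matches the infeasible optimal degree of shrinkage up to the same constants.

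## 1. Introduction

Sign restrictions, monotonicity, the Slutsky condition and sparsity are usually imposed through a convex constraint or penalty. The resulting estimator may remove nearly all of the sampling error when the restriction is right, and it can be badly biased when the restriction is wrong.

Bakhitov (2020) proposes to average the unrestricted and the inequality constrained estimators with a James–Stein weight. The degree of shrinkage that he recommends depends on how many constraints are expected to bind. It cannot be estimated consistently, and he notes that the plug-in version has no dominance guarantee. Behind this lies a general question. Given a restricted estimator, is there a feasible estimator that is never worse than the unrestricted one, and is also about as good as the best average of the two that a researcher who knew the parameter could choose?

We answer this question for all convex constraints and penalties. Let $X\sim\mathcal N(\theta,\Omega)$ be the unrestricted estimator and $\tilde\theta$ an efficiently weighted restricted estimator. Theorem 1 gives an explicit estimator $\hat\theta^\star$ whose risk $\mathcal R$ satisfies

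$$
\mathcal R(\theta,\hat\theta^\star)\le\min_{0\le a\le1}\Big\{\mathcal R\big(\theta,(1-a)X+a\tilde\theta\big)+7a\,\phi_{\max}(W\Omega)\Big\}\qquad\text{for all }\theta. \tag{1}
$$

At $a=0$ this is exact minimaxity. At $a=1$ it says that minimaxity costs no more than estimating seven additional scalar parameters. Every risk bound for the Lasso, for nuclear norm penalization or for isotonic regression in this model is therefore shared, up to that constant, by an estimator that never loses to least squares.

Theorem 2 allows the restricted estimator to use any weighting matrix, which covers sandwich covariance matrices. Theorem 3 shows that the stability condition behind Theorem 1 has a sharp threshold. Theorem 4 returns to extremum estimators.

The subject starts with Stein (1956), James and Stein (1961) and the risk identity of Stein (1981). For shrinkage towards a point, an oracle inequality with constant 2 appears in Donoho and Johnstone (1995). Berger (1976) treats arbitrary quadratic loss. Hansen (2016a) and Cheng, Liao and Shi (2019) treat equality restrictions and additional moment conditions. The aim of using prior information under a bound on the maximal risk goes back to Hodges and Lehmann (1952); see also Armstrong, Kline and Sun (2025).

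The closest earlier work is Bock (1982). She shrinks towards a polyhedron using the observed number of binding constraints. Kuriki and Takemura (2000) extend her estimator to convex sets with piecewise smooth boundary. Both papers consider projections, with the noise, the loss and the projection sharing one metric. In Bock's setting her estimator already satisfies our bounds, with better constants. That argument depends on the direction of shrinkage being tangent to the surfaces where the set of binding constraints changes. Tangency fails for penalties and for general weight matrices, and Stein's identity then acquires boundary terms. These are cases where protection is needed. The Lasso can be worse than least squares (Hansen, 2016b), and under a general loss so can a projection onto correct inequalities (Freyberger and Kappenberg, 2026). Zhou and Hwang (2005) construct particular thresholding rules that are minimax, but do not match a prescribed estimator.

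In the aggregation literature, dimension-free remainders are known for affine estimators (Leung and Barron, 2006; Bellec, 2018; Bellec and Yang, 2019). Bellec and Zhang (2021) give oracle inequalities for nonlinear Lipschitz estimators. Their remainders grow with the degrees of freedom and do not yield minimaxity. We know of no earlier result of the form (1) for the Lasso with a general design, or for inequality constraints under a general loss.

Our proof uses two classical tools. The first is the Piola identity for minors of a Jacobian (Ball, 1977). Its quadratic case is the cancellation of second derivatives found in Bellec and Zhang (2021). The second is the Steiner-type polynomial that defines the Hessian measures of a convex function (Colesanti and Hug, 2000). The first tool removes the boundary terms but leaves a small loss where shrinkage switches on. We use the second to offset that loss by an average along the regularization path.

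Section 2 sets up the model and Section 3 defines the estimators. Sections 4 and 5 give the finite sample and asymptotic results, and Section 6 lists open questions. Proofs are in the Appendix.

We write $|x|$ for the Euclidean norm, $|x|_W^2=x'Wx$, and $(x)_+=\max\{x,0\}$. For a matrix, $\|\cdot\|$ is the operator norm, $\phi_{\max}$ the largest eigenvalue and $\operatorname{adj}$ the adjugate. The Jacobian of $g$ is $\nabla g=(\partial_jg_i)$, set to zero where it does not exist. We put $0/0=0$.

## 2. Model

We observe $X\sim\mathcal N(\theta,\Omega)$ with $\theta\in\mathbb R^m$. The risk of an estimator $T$ is $\mathcal R(\theta,T)=\mathbb E_\theta|T-\theta|_W^2$. The matrices $\Omega$ and $W$ are known and positive definite. The unrestricted estimator $X$ is minimax, with constant risk $\operatorname{tr}(W\Omega)$. Put $\kappa_0=\phi_{\max}(W\Omega)$.

### 2.1 The restricted estimator

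Let $\operatorname{pen}:\mathbb R^m\to(-\infty,\infty]$ be proper, closed and convex, and let $\mathcal J$ be positive definite. Our leading example of a restricted estimator is

$$
\tilde\theta(x)=\operatorname*{argmin}_t\Big\{\tfrac12|x-t|_{\mathcal J}^2+\operatorname{pen}(t)\Big\}. \tag{2}
$$

We call the weighting *efficient* if $\mathcal J=\Omega^{-1}$.

**Example 1.** If pen is zero on a closed convex set and infinite elsewhere, (2) is a constrained estimator. This covers linear inequalities, and also negative semidefiniteness when $\theta$ is a Slutsky matrix. The true parameter need not lie in the set.

**Example 2.** In a Gaussian linear regression with a design of full column rank, let $X$ be the least squares estimator. Every convex penalized least squares estimator has the form (2) with efficient weighting. This includes the Lasso, its group and fused versions, and nuclear norm penalization.

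For any estimator $\tilde\theta$, define the residual $g(x)=x-\tilde\theta(x)$. Theorem 1 needs only the following condition.

**Assumption 1.** There is $\kappa>0$ such that for all $x,y$,
$$
|g(x)-g(y)|_W^2\le\kappa\,\big(g(x)-g(y)\big)'\Omega^{-1}(x-y).
$$

Under efficient weighting, monotonicity of the subdifferential of pen gives $|g(x)-g(y)|^2_{\Omega^{-1}}\le(g(x)-g(y))'\Omega^{-1}(x-y)$ (Moreau, 1965). Since $W\le\kappa_0\Omega^{-1}$, Assumption 1 holds with $\kappa=\kappa_0$. The same value works for posterior means under log-concave priors, because the posterior covariance is then at most $\Omega$.

More generally, suppose only that $\tilde\theta$ is 1-Lipschitz in the norm $|\cdot|_{\Omega^{-1}}$. Expanding the square shows that Assumption 1 holds with $\kappa=2\kappa_0$. This class is closed under averages and compositions, and its members need not solve any optimization problem.

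### 2.2 Weighted averages

Define
$$
\xi=|g(X)|_W^2,\qquad D=\operatorname{tr}\big(W\,\nabla g(X)\,\Omega\big).
$$
For linearly independent linear constraints and $W=\Omega^{-1}$, $D$ is the number of binding constraints.

Following Baranchik (1970), let $\mathcal A$ be the class of Lipschitz functions $a:[0,\infty)\to[0,1]$ such that $a(t)$ is nonincreasing and $ta(t)$ is nondecreasing. Our benchmarks are the averages
$$
\hat\theta_a=(1-a(\xi))X+a(\xi)\tilde\theta,\qquad a\in\mathcal A.
$$
Constant weights belong to $\mathcal A$. So does $a(t)=\min\{1,\tau/t\}$, which gives the inequality constrained shrinkage estimator (ICSE) of Bakhitov (2020) with shrinkage parameter $\tau$.

## 3. Estimation

### 3.1 The basic construction

Call $v:\mathbb R^m\to\mathbb R^m$ *firmly nonexpansive* if $|v(x)-v(y)|^2\le(v(x)-v(y))'(x-y)$ for all $x,y$. Then $v$ and $x\mapsto x-2v(x)$ are 1-Lipschitz, so $\|I-2\nabla v\|\le1$.

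For an $m\times m$ matrix $A$, define numbers $\pi_k(A)$ and matrices $B_k(A)$ by
$$
\det(I-A+zA)=\sum_{k=0}^m\pi_k(A)z^k,\qquad \operatorname{adj}(I-A+zA)=\sum_{k=0}^{m-1}B_k(A)z^k.
$$
Lemma 2 in the Appendix shows that if $\|I-2A\|\le1$, then $(\pi_k)$ is a probability distribution with mean $\operatorname{tr}A$. When $A$ is a projection, it is a point mass at the rank. In general it plays the role of the number of binding constraints. For $s\ge1$ put
$$
b_k=\big(k-\tfrac72\big)_+,\qquad B(A)=\sum_kb_kB_k(A),\qquad q_s(A)=\frac{\sum_{k\ge4}\pi_k(A)s^k}{\sum_{k\ge0}\pi_k(A)s^k}.
$$

The map $T_s(y)=y+(s-1)v(y)$ is Lipschitz and satisfies $(T_sx-T_sy)'(x-y)\ge|x-y|^2$. It is therefore a bi-Lipschitz bijection of $\mathbb R^m$. Write $y_s=T_s^{-1}(x)$. Then
$$
|v(x)|\le|v(y_s)|+|x-y_s|=s\,|v(y_s)|. \tag{3}
$$
Define the vector fields
$$
H_v(x)=\int_1^\infty q_s\big(\nabla v(y_s)\big)\frac{v(y_s)}{|v(y_s)|^2}\,\frac{ds}{s^3},\qquad
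F_v(x)=\frac{B(\nabla v(x))\,v(x)}{|v(x)|^2}+H_v(x), \tag{4}
$$
both set to zero where $v(x)=0$. The integral converges by (3).

Under Assumption 1, let $L=W^{-1/2}\Omega^{-1}$ and $v(y)=\kappa^{-1}W^{1/2}g(L^{-1}y)$. The assumption says exactly that this $v$ is firmly nonexpansive. Our estimator is
$$
\hat\theta^\star=X-S(X),\qquad S(x)=W^{-1/2}F_v(Lx). \tag{5}
$$

**Example 2 (continued).** Take the Lasso with penalty level $\lambda$ and prediction loss $W=\Omega^{-1}$. Let $g_s$ be $X$ minus the Lasso at level $s\lambda$, and let $k_s$ count the zero coefficients of that Lasso. Write $k=k_1$, and let $\bar\theta$ be the least squares refit on the variables selected at level $\lambda$. Then, almost surely,
$$
S(X)=\frac{b_k\,g_1-(b_k-b_{k-1})(X-\bar\theta)}{|g_1|_W^2}+\int_1^\infty\mathbb 1\{k_s\ge4\}\frac{g_s}{|g_s|_W^2}\,\frac{ds}{s^2}.
$$
So the estimator is computed from the Lasso path and one refit.

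### 3.2 Arbitrary weighting

With $\mathcal J\ne\Omega^{-1}$, the estimator (2) can violate Assumption 1 for every $\kappa$, so we modify the construction. Let $\chi\ge1$ bound the ratio of the largest to the smallest eigenvalue for each of $\mathcal J\Omega$ and $\mathcal J^{-1}W$. Multiply $\mathcal J$ and pen by a common constant, change coordinates by $\mathcal J^{1/2}$, and rescale the loss, so that
$$
\mathcal J=I,\qquad \chi^{-1}I\le\Omega\le I,\qquad\chi^{-1}I\le W\le I,\qquad\phi_{\max}(\Omega)=\phi_{\max}(W)=1. \tag{6}
$$
Now $g$ is firmly nonexpansive and is the gradient of a convex function (Moreau, 1965). Put $M=\Omega W$ and define matrices $C_j(A)$ by
$$
\frac{\partial}{\partial t}\Big|_{t=0}\operatorname{adj}(I-A+zA+tMA)=\sum_jC_j(A)z^j.
$$
Let $k_0=\lceil98\chi^4\rceil$. Set $f_j=0$ for $j<k_0$, and
$$
f_j=\min\Big\{1,\ \frac{1}{200\chi^{10}}\Big(1+\frac1{5\chi^2}\Big)^{j-k_0}\Big\}\quad\text{for }j\ge k_0.
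$$
The estimator is $\hat\theta^\star=X-S(X)$, where now
$$
S=M^{-1}\Big[\frac{\bar B(\nabla g)\,g}{|g|_W^2}+\chi^{-3}H_g\Big],\qquad
\bar B(A)=\sum_{j=2}^mf_j\big(C_{j-2}(A)M+2B_{j-1}(A)\big). \tag{7}
$$

## 4. Finite sample risk

The next theorem is our main result.

**Theorem 1.** *Under Assumption 1, the estimator (5) satisfies, for every $\theta\in\mathbb R^m$,*
$$
\mathcal R(\theta,\hat\theta^\star)\le\operatorname{tr}(W\Omega)-\mathbb E_\theta\bigg[\frac{(D-\frac72\kappa)_+^2}{\xi}\bigg] \tag{8}
$$
*and*
$$
\mathcal R(\theta,\hat\theta^\star)\le\inf_{a\in\mathcal A}\Big\{\mathcal R(\theta,\hat\theta_a)+7\kappa\,\mathbb E_\theta a(\xi)\Big\}. \tag{9}
$$
*If $\nabla g$ has rank at least four on a set of positive Lebesgue measure, then $\mathcal R(\theta,\hat\theta^\star)<\operatorname{tr}(W\Omega)$ for every $\theta$.*

Inequality (8) has the form of the James–Stein risk formula $m-\mathbb E[(m-2)^2/|X|^2]$, with the observed $D$ in place of the dimension. The infimum in (9) is taken separately at each $\theta$, and constant weights give (1). Strict dominance needs no trace condition on $W\Omega$. For linear constraints it is enough that four linearly independent constraints bind together with positive probability.

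The constant 7 cannot be lowered below 2. Take $m=2$, $W=\Omega=I$ and $\tilde\theta=0$. Then $X$ is admissible (Stein, 1956), so every minimax estimator has risk 2 at the origin, where $\tilde\theta$ has risk 0.

**Remark 1.** An unknown scale costs little. Suppose $X\sim\mathcal N(\theta,\sigma^2\Omega)$ and $g$ does not involve $\sigma$. Let $\hat s$ be independent of $X$, with $(\nu+2)\hat s/\sigma^2$ chi-square on $\nu$ degrees of freedom. The correction (5) built from $(\sigma^2\Omega,\sigma^2\kappa)$ equals $\sigma^2S$. Since $\mathbb E\hat s/\sigma^2=\mathbb E\hat s^2/\sigma^4=\nu/(\nu+2)$, the estimator $X-\hat sS(X)$ attains exactly the fraction $\nu/(\nu+2)$ of the risk reduction of $X-\sigma^2S(X)$. In particular it is minimax.

Without efficient weighting the price is still free of the dimension and the penalty, although our constant is much larger.

**Theorem 2.** *Let $\tilde\theta$ be given by (2) with arbitrary $\mathcal J$, and put $\gamma=133\chi^5$. The estimator (7) satisfies (8) and (9) with $\frac72\kappa$ replaced by $\gamma\kappa_0$ and $7\kappa$ replaced by $2\gamma\kappa_0$.*

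When $W=\Omega=I$, Theorem 1 matches every 1-Lipschitz estimator by a minimax estimator at a price of at most 14. Just above Lipschitz constant 1, the worst-case price jumps to $m$. This is the price of ignoring $\tilde\theta$ and reporting $X$.

**Theorem 3.** *Let $W=\Omega=I$. For every $m\ge1$, $\Lambda>1$ and $\varepsilon>0$ there is a $\Lambda$-Lipschitz estimator $\tilde\theta$ such that every estimator $T$ with $\sup_\theta\mathcal R(\theta,T)\le m$ satisfies*
$$
\sup_\theta\big\{\mathcal R(\theta,T)-\mathcal R(\theta,\tilde\theta)\big\}\ge m-\varepsilon.
$$

## 5. Asymptotic risk

Let $\hat\theta_n$ be an unrestricted extremum estimator. Let $\tilde\theta_n$ be its counterpart under $p$ smooth, possibly nonlinear, constraints $r(\theta)\ge0$. The true parameter $\theta_n$ satisfies $r(\theta_n)=c/\sqrt n$ for some $c\in\mathbb R^p$. We state the local framework of Bakhitov (2020) as a high-level condition.

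**Assumption 2.** For $Z\sim\mathcal N(0,\Omega)$ and a $p\times m$ matrix $R$ of full row rank,
$$
\sqrt n\,\big(\hat\theta_n-\theta_n,\ \tilde\theta_n-\theta_n,\ r(\hat\theta_n)\big)\to_d(Z,\ \tilde\lambda,\ c+RZ),\qquad
\tilde\lambda=\operatorname*{argmin}_{\lambda:\ c+R\lambda\ge0}|\lambda-Z|_{\mathcal J}.
$$
Consistent estimators $\hat R,\hat{\mathcal J},\hat\Omega,\hat W$ are available.

As in Hansen (2016a), the asymptotic risk is
$$
\mathcal R_\infty(T_n)=\lim_{\zeta\to\infty}\liminf_{n\to\infty}\mathbb E\min\{n|T_n-\theta_n|_W^2,\ \zeta\}.
$$
The ICSE with shrinkage parameter $\tau\in[0,\infty]$ is
$$
\hat\theta_n(\tau)=\hat\theta_n-\min\bigg\{1,\frac{\tau}{n|\hat\theta_n-\tilde\theta_n|^2_{\hat W}}\bigg\}(\hat\theta_n-\tilde\theta_n).
$$

Let $\hat S$ be the correction of Section 3 for the constraint set $\{t:\hat Rt\ge0\}$, computed from the estimated matrices. If $\mathcal J=\Omega^{-1}$, use (5) with $\hat{\mathcal J}=\hat\Omega^{-1}$ and $\kappa=\phi_{\max}(\hat W\hat\Omega)$, and put $\gamma=7/2$. Otherwise use (7) with a fixed $\chi$ strictly above the two eigenvalue ratios, and put $\gamma=133\chi^5$. Define
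$$
\hat\theta_n^\star=\hat\theta_n-n^{-1/2}\hat S\big(\hat R'(\hat R\hat R')^{-1}\sqrt n\,r(\hat\theta_n)\big).
$$

**Theorem 4.** *Under Assumption 2, for every $c\in\mathbb R^p$,*
$$
\mathcal R_\infty(\hat\theta_n^\star)\le\min\Big\{\mathcal R_\infty(\hat\theta_n),\ \inf_{0\le\tau\le\infty}\mathcal R_\infty\big(\hat\theta_n(\tau)\big)+2\gamma\kappa_0\Big\}.
$$
*If $\mathcal J=\Omega^{-1}$ and $p\ge4$, then $\mathcal R_\infty(\hat\theta_n^\star)<\mathcal R_\infty(\hat\theta_n)$.*

The infimum covers every choice of $\tau$ that depends on the unknown $c$. The fact that $c$ cannot be estimated consistently therefore costs at most $2\gamma\kappa_0$, however many constraints there are.

We do not use Theorem 2 of Bakhitov (2020). Its proof factors expectations across events that depend on the same Gaussian vector, and its weights involve inverse moments that are infinite when one or two constraints bind.

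## 6. Conclusion

Any convex restriction or penalty can be used without raising the maximal risk, while keeping all but a bounded amount of the benefit of optimal averaging. Several questions remain. The best constant in (9) lies between 2 and 7. We do not know whether the dependence on $\chi$ in Theorem 2 is necessary. The penalty is fixed in advance, and a data-driven penalty level is covered only when the resulting estimator satisfies Assumption 1. Finally, Theorem 4 is pointwise in the localizing parameter, and we have not studied inference.

## Appendix A. Lemmas and Proofs

The fields in Section 3 can be discontinuous, so divergences are taken in the weak sense. For bounded measurable $F$ and $f$, the statement $\operatorname{div}F\ge f$ means that $-\int F'\nabla\varphi\ge\int f\varphi$ for every nonnegative Schwartz function $\varphi$.

### A.1 Three lemmas

**Lemma 1.** *Let $\Gamma$ be a fixed $m\times m$ matrix.*

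*(a) Let $A=A_0+\sum_it_iu_iw_i'$, where $A_0$ and the vectors $u_i,w_i$ are fixed and the $t_i$ are independent bounded random variables. Let $\Phi(A)$ be any of $\det(I+\Gamma A)$, $\operatorname{adj}(I+\Gamma A)$ and $A\operatorname{adj}(I+\Gamma A)$. Then $\mathbb E\Phi(A)=\Phi(\mathbb EA)$.*

*(b) If $v$ is a Lipschitz vector field and $w$ is a bounded Lipschitz vector field, then*
$$
\operatorname{div}\big[\operatorname{adj}(I+\Gamma\nabla v)\,w\big]=\operatorname{tr}\big[\operatorname{adj}(I+\Gamma\nabla v)\nabla w\big].
$$

*Proof.* (a) Every minor is affine along a rank-one direction. So the first two functions are affine in each $t_i$ separately, and independence gives the claim. For invertible $\Gamma$, the third function equals $\Gamma^{-1}[\det(I+\Gamma A)I-\operatorname{adj}(I+\Gamma A)]$. The general case follows by continuity in $\Gamma$.

(b) The Piola identity states that the columns of the adjugate of the Jacobian of a smooth map are divergence free (Evans, 2010, §8.1.4). Applied to $x+\Gamma v(x)$, it gives the claim for smooth $v$ and $w$. In general, mollify $v$ and $w$. The Jacobians converge boundedly and almost everywhere, so the weak identity passes to the limit. ∎

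Both statements are linear. Taking $\Gamma=(z-1)I+tM$ and comparing coefficients, part (a) applies to $\pi_k$, $B$, $AB$, $\bar B$ and $A\bar B$. Likewise, part (b) holds with $B(\nabla v)$ or $\bar B(\nabla v)$ in place of the adjugate.

For $t\ge0$ let $\omega(t)=\max_{0\le h\le1}(2ht-h^2)$. This equals $t^2$ for $t\le1$ and $2t-1$ for $t\ge1$. It is convex and nondecreasing.

**Lemma 2.** *Let $\|I-2A\|\le1$. Then $(\pi_k(A))$ is a probability distribution with mean $\operatorname{tr}A$. Moreover, with $B=B(A)$ and any $|u|\le1$,*
$$
\Psi(A):=2\operatorname{tr}(AB)-4u'ABu-|Bu|^2-\omega(|Bu|)+2q_1(A)\ \ge\ \sum_k\pi_k(A)b_k^2.
$$

*Proof.* Setting $z=1$ gives $\sum_k\pi_k=1$. Jacobi's formula gives $\frac d{dz}\det(I-A+zA)=\operatorname{tr}[A\operatorname{adj}(I-A+zA)]$. Hence $\sum_kk\pi_k=\operatorname{tr}A$ and
$$
\operatorname{tr}(AB)=\sum_kk\,b_{k-1}\pi_k. \tag{A.1}
$$

*Step 1: reduction to orthogonal matrices.* Take a singular value decomposition $I-2A=U\operatorname{diag}(\sigma_i)V'$. Replace the $\sigma_i\in[0,1]$ by independent random signs with means $\sigma_i$. This produces a random matrix $A^\circ$ with $\mathbb EA^\circ=A$ and $I-2A^\circ$ orthogonal. By Lemma 1(a), the values of $\pi_k$, $B$ and $AB$ at $A$ are the expectations of their values at $A^\circ$. Jensen's inequality gives $\Psi(A)\ge\mathbb E\Psi(A^\circ)$. So it suffices to prove $\pi_k\ge0$ and the stated inequality when $I-2A$ is orthogonal.

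*Step 2: block form.* In that case $\mathbb R^m$ is an orthogonal sum of invariant subspaces of dimensions $d_i\in\{1,2\}$. On a line, $A$ acts as a scalar $\lambda_i\in\{0,1\}$. On a plane, identified with $\mathbb C$, it acts as multiplication by $\lambda_i$, where $|1-2\lambda_i|=1$. In both cases
$$
\alpha_i:=\operatorname{Re}\lambda_i=|\lambda_i|^2,\qquad|1-\lambda_i|^2=1-\alpha_i,\qquad\operatorname{Re}[\lambda_i(1-\bar\lambda_i)]=0.
$$
For real $z$, block $i$ of $I-A+zA$ therefore has determinant $1-\alpha_i+\alpha_iz^{d_i}$. Let $e_i$ be independent Bernoulli($\alpha_i$) variables, and put $N=\sum_id_ie_i$ and $N_i=N-d_ie_i$. Then $\pi_k=\mathbb P(N=k)\ge0$.

The adjugate of $I-A+zA$ acts as $\mathbb Ez^{N_i}$ on a line and as $(1-\bar\lambda_i+z\bar\lambda_i)\mathbb Ez^{N_i}$ on a plane. So $B$ acts on block $i$ as multiplication by
$$
\beta_i=\mathbb Eb_{N_i}\quad(d_i=1),\qquad\beta_i=\mathbb E\big[(1-\bar\lambda_i)b_{N_i}+\bar\lambda_ib_{N_i+1}\big]\quad(d_i=2).
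$$
We claim that for every $i$,
$$
\operatorname{Re}(\lambda_i\beta_i)=\mathbb E[e_ib_{N-1}],\qquad|\beta_i|^2\le\mathbb Eb_{N-e_i}^2,\qquad\omega(|\beta_i|)\le\mathbb E\omega(b_N). \tag{A.2}
$$
On a line this follows from Jensen's inequality and monotonicity of $b_k$. On a plane the first identity follows from the relations for $\lambda_i$. Those relations also give
$$
|(1-\bar\lambda_i)b_k+\bar\lambda_ib_{k+1}|^2=(1-\alpha_i)b_k^2+\alpha_ib_{k+1}^2,
$$
and Jensen's inequality gives the second claim. For the third, again by Jensen's inequality, it suffices to show that for $\alpha\in[0,1]$,
$$
\omega\Big(\sqrt{(1-\alpha)b_k^2+\alpha b_{k+1}^2}\Big)\le(1-\alpha)\omega(b_k)+\alpha\,\omega(b_{k+2}).
$$
If $k\le3$, then $b_k=0$ and $b_{k+1}\le1/2$, so the left side equals $\alpha\,\omega(b_{k+1})$. If $k\ge4$, then $b_k\ge1/2$. The square root is then at most $b_k+2\alpha=(1-\alpha)b_k+\alpha b_{k+2}$, and convexity of $\omega$ applies. This proves (A.2).

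*Step 3: a scalar inequality.* Let $u_i$ be the component of $u$ in block $i$. Then
$$
4u'ABu+|Bu|^2=\sum_i|u_i|^2\big(4\operatorname{Re}(\lambda_i\beta_i)+|\beta_i|^2\big),\qquad|Bu|\le\max_i|\beta_i|.
$$
By (A.1), (A.2) and $\sum_i|u_i|^2\le1$, we get $\Psi(A)\ge\min_i\mathbb E\psi(N,e_i)$, where
$$
\psi(k,e)=(2k-4e)b_{k-1}-b_{k-e}^2-\omega(b_k)+2\cdot\mathbb 1\{k\ge4\}.
$$
It remains to check that $\psi(k,e)\ge b_k^2$ for $e\in\{0,1\}$. For $k\le3$ both sides vanish. For $k=4$ we have $\psi\ge3/2>b_4^2$. For $k\ge5$ write $b=b_k\ge3/2$, so that $b_{k-1}=b-1$ and $2k=2b+7$. Then
$$
\psi(k,0)=b^2+3b-4\ge b^2,\qquad\psi(k,1)=b^2+b-1\ge b^2.\qquad∎
$$

For firmly nonexpansive $v$ and $\eta>0$, put $\rho=(|v|^2+\eta)^{1/2}$. Let $H_v^\eta$ and $F_v^\eta$ be the fields in (4) with every denominator $|v|^2$ replaced by $\rho^2$. They are bounded and measurable. As $\eta\downarrow0$ they converge pointwise to $H_v$ and $F_v$. Where $v(x)\ne0$ this follows from (3) and dominated convergence. Where $v(x)=0$ we have $y_s=x$, and all the fields vanish.

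**Lemma 3.** *We have $|H_v^\eta|\le1/\rho$ and*
$$
\operatorname{div}H_v^\eta\ge\frac{q_1(\nabla v)}{\rho^2}+|H_v^\eta|^2.
$$

*Proof.* Write $H=H_v^\eta$. By (3), $s\rho(y_s)\ge\rho(x)$, so
$$
|H(x)|\le\int_1^\infty\frac{q_s(\nabla v(y_s))}{s^3\rho(y_s)}\,ds\le\frac1{\rho(x)}\int_1^\infty\frac{ds}{s^2}=\frac1{\rho(x)}.
$$
Apply the Cauchy–Schwarz inequality to the middle integral, using $\int_1^\infty s^{-2}ds=1$ and $q_s^2\le q_s$. This gives
$$
|H(x)|^2\le\int_1^\infty\frac{q_s(\nabla v(y_s))}{s^4\rho(y_s)^2}\,ds. \tag{A.3}
$$

Write $\pi_k(y)=\pi_k(\nabla v(y))$. The Jacobian determinant of $T_s$ is $\sum_k\pi_k(y)s^k$, which is the denominator of $q_s$. Also $v(y)'(\nabla\varphi)(T_sy)=\partial_s[\varphi(T_sy)]$. Substituting $x=T_sy$ for each $s$ therefore gives
$$
-\int H'\nabla\varphi\,dx=-\lim_{\bar s\to\infty}\int\sum_{k\ge4}\frac{\pi_k(y)}{\rho(y)^2}\int_1^{\bar s}s^{k-3}\,\partial_s[\varphi(T_sy)]\,ds\,dy.
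$$
Integrate by parts in $s$. By the same substitution, the boundary term at $\bar s$ is at most $\bar s^{-3}\eta^{-1}\int\varphi$ in absolute value, and so tends to zero. Hence
$$
-\int H'\nabla\varphi\,dx=\int\frac{q_1(\nabla v)}{\rho^2}\varphi\,dy+\int_1^\infty\!\!\int\sum_{k\ge4}(k-3)\frac{\pi_k(y)s^k}{s^4\rho(y)^2}\,\varphi(T_sy)\,dy\,ds.
$$
Use $k-3\ge1$ and substitute back. By (A.3), the last term is at least $\int|H|^2\varphi\,dx$. ∎

### A.2 Proof of Theorem 1

Let $v$ be as in (5), and write $A=\nabla v$, $B=B(A)$ and $u=v/\rho$. The field $v/\rho^2$ is bounded and Lipschitz, with Jacobian $\rho^{-2}(I-2uu')A$. Lemma 1(b) gives
$$
\operatorname{div}(Bv/\rho^2)=\rho^{-2}\big[\operatorname{tr}(AB)-2u'ABu\big].
$$
Put $h=\rho|H_v^\eta|$, which lies in $[0,1]$. By Lemma 3, the definition of $\omega$, and Lemma 2,
$$
\begin{aligned}
2\operatorname{div}F_v^\eta-|F_v^\eta|^2
&\ge\rho^{-2}\big[2\operatorname{tr}(AB)-4u'ABu+2q_1(A)+2h^2-(|Bu|+h)^2\big]\\
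&\ge\rho^{-2}\,\Psi(A)\ \ge\ \frac{\sum_k\pi_k(A)b_k^2}{|v|^2+\eta}.
\end{aligned} \tag{A.4}
$$

Let $\varphi$ be the Gaussian density of $Y=LX$. The covariance of $Y$ is $W^{-1/2}\Omega^{-1}W^{-1/2}$, so $-\nabla\log\varphi(Y)=W^{1/2}(X-\theta)$. For any measurable field $F$ of at most linear growth, expanding the square gives
$$
\mathcal R\big(\theta,X-W^{-1/2}F(LX)\big)=\operatorname{tr}(W\Omega)+\int\big(2F'\nabla\varphi+|F|^2\varphi\big). \tag{A.5}
$$
Take $F=F_v^\eta$, use (A.4), and let $\eta\downarrow0$. Fatou's lemma on the left and monotone convergence on the right give
$$
\mathcal R(\theta,\hat\theta^\star)\le\operatorname{tr}(W\Omega)-\mathbb E_\theta\bigg[\frac{\sum_k\pi_k(A(Y))b_k^2}{|v(Y)|^2}\bigg]. \tag{A.6}
$$
Here $A=0$ almost everywhere on $\{v=0\}$, so that set contributes nothing. By Jensen's inequality, $\sum_k\pi_kb_k^2\ge(\operatorname{tr}A-7/2)_+^2$. Since $\operatorname{tr}A(Y)=D/\kappa$ and $|v(Y)|^2=\xi/\kappa^2$, inequality (8) follows.

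The average $\hat\theta_a$ corresponds in (A.5) to the Lipschitz field $F=\kappa\,a(\kappa^2|v|^2)\,v$. Since $a'\le0$ and $v'Av\ge0$, almost everywhere
$$
\operatorname{div}F=a(\xi)D+2\kappa^3a'(\xi)\,v'Av\le a(\xi)D,\qquad|F|^2=a(\xi)^2\xi.
$$
Thus $\mathcal R(\theta,\hat\theta_a)\ge\operatorname{tr}(W\Omega)-\mathbb E_\theta[2a(\xi)D-a(\xi)^2\xi]$. For $a\ge0$, $\xi>0$ and any $K\ge0$, completing the square gives
$$
2aD-a^2\xi\le\frac{(D-K)_+^2}{\xi}+2Ka. \tag{A.7}
$$
This also holds almost surely on $\{\xi=0\}$, where $D=0$. Taking $K=7\kappa/2$ and using (8) proves (9).

Finally, $A$ has the same rank as $\nabla g$. The eigenvalue 1 of the contraction $I-2A$ has no nontrivial Jordan block. So the rank of $A$ is its number of nonzero eigenvalues, which is the degree of $\det(I-A+zA)$. If the rank is at least four, then $\pi_k>0$ for some $k\ge4$. Under the rank condition the expectation in (A.6) is therefore positive for every $\theta$. ∎

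### A.3 Proof of Theorem 2

The claims are unchanged by the normalization (6), so we assume it. Then $\kappa_0\ge1/\chi$ and $\|M\|\le1$. Almost everywhere, $A=\nabla g$ is symmetric with $0\le A\le I$, and $D=\operatorname{tr}(MA)$. Define the norm $|x|_*=|W^{-1/2}\Omega^{-1}x|$, which satisfies
$$
|x|\le|x|_*\le\chi^{3/2}|x|,\qquad|Mx|_*=|x|_W\le|x|.
$$
If $\varphi$ is the density of $X$, expanding the square gives
$$
\mathcal R\big(\theta,X-M^{-1}F(X)\big)=\operatorname{tr}(W\Omega)+\int\big(2F'\nabla\varphi+|F|_*^2\varphi\big). \tag{A.8}
$$

*Step 1: reduction to a matrix inequality.* Put $\rho^2=|g|^2+\eta$ and $\rho_W^2=|g|_W^2+\eta$, so that $\rho_W^2\le\rho^2\le\chi\rho_W^2$. The vector $u=g/\rho_W$ satisfies $|Mu|_*\le1$, $|Wu|\le1$ and $|u|_*\le\chi^2$. Let
$$
F^\eta=\bar B(A)\,g/\rho_W^2+\chi^{-3}H_g^\eta.
$$
By Lemma 3, the second summand $G=\chi^{-3}H_g^\eta$ satisfies
$$
|G|_*\le1/\rho_W,\qquad 2\operatorname{div}G-|G|_*^2\ge2\chi^{-4}q_1(A)/\rho_W^2.
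$$
The Jacobian of $g/\rho_W^2$ is $\rho_W^{-2}(I-2uu'W)A$. Lemma 1(b) therefore gives $2\operatorname{div}F^\eta-|F^\eta|_*^2\ge\bar\Psi(A)/\rho_W^2$, where
$$
\bar\Psi(A)=2\operatorname{tr}(A\bar B)-4u'WA\bar Bu-|\bar Bu|_*^2-2|\bar Bu|_*+2\chi^{-4}q_1(A).
$$
We claim that, with $K=131\chi^4$,
$$
\bar\Psi(A)\ge\big(\operatorname{tr}(MA)-K\big)_+^2. \tag{A.9}
$$
Keep $u$ fixed, and replace the eigenvalues of $A$ by independent Bernoulli variables with the same means. By Lemma 1(a) and Jensen's inequality, applied to both sides, it suffices to prove (A.9) when $A=P$ is an orthogonal projection.

*Step 2: the value at a projection.* Let $P$ have rank $k$, and put $d=\operatorname{tr}(MP)$. Then $|d|\le k$ and $\operatorname{tr}[(MP)^2]\le k$. For $z\ne0$,
$$
I-P+zP+tMP=(I+tz^{-1}MP)(I-P+zP).
$$
The adjugate of this product is
$$
\big[z^k(I-P)+z^{k-1}P\big]\big[I+tz^{-1}(dI-MP)+O(t^2)\big].
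$$
Reading off the coefficients in (7) yields
$$
\bar B(P)=\big[f_{k+1}(I-P)+f_kP\big](dM-MPM+2I).
$$
Consequently
$$
\operatorname{tr}(P\bar B)=f_k\big(d^2-\operatorname{tr}[(MP)^2]+2k\big)\ge f_k(d^2+k).
$$
The vector $w=(dM-MPM+2I)u$ has $|w|\le|w|_*\le|d|+3\chi^2$, and $\bar Bu=f_kw+(f_{k+1}-f_k)(I-P)w$. Hence
$$
\beta:=|\bar Bu|_*\le\big[f_k+\chi^2(f_{k+1}-f_k)\big](|d|+3\chi^2). \tag{A.10}
$$
Also $|u'WP\bar Bu|\le\beta$.

*Step 3: the cases.* If $k\le k_0-2$, then $\bar B=0$ and $\bar\Psi\ge0$.

If $k=k_0-1$, then $P\bar B=0$ and $q_1(P)=1$. Since $k_0\le99\chi^4$, (A.10) gives $\beta\le102\chi^6f_{k_0}\le\frac23\chi^{-4}$. So $\bar\Psi=2\chi^{-4}-\beta^2-2\beta\ge0$.

If $k\ge k_0$, then (A.10) gives $\beta\le\mu f_k(|d|+3\chi^2)$, where $\mu=6/5$ in general and $\mu=1$ when $f_k=1$. Using $f_k^2\le f_k$ and $x^2+6x\le(x+3)^2$,
$$
\bar\Psi\ge2f_k(d^2+k)-\beta^2-6\beta\ge f_k\big[2d^2+2k-(\mu|d|+7\chi^2)^2\big].
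$$
The Cauchy–Schwarz inequality gives $(\frac65|d|+7\chi^2)^2\le2d^2+196\chi^4\le2d^2+2k$. So $\bar\Psi\ge0$ in this case too.

This proves (A.9) for $k<K$, because then $d<K$ and its right side is zero. Now let $k\ge K$. Then $k-k_0\ge32\chi^4$, while
$$
\log\Big(1+\frac1{5\chi^2}\Big)\ge\frac1{6\chi^2},\qquad\log(200\chi^{10})\le5.3\chi^2.
$$
So $f_k=1$, and we may take $\mu=1$. This gives
$$
\bar\Psi\ge(|d|-7\chi^2)^2+2k-98\chi^4\ge(d-K)_+^2,
$$
which completes the proof of (A.9).

*Step 4: risk bounds.* Insert $F^\eta$ in (A.8) and let $\eta\downarrow0$ as in Section A.2. This gives
$$
\mathcal R(\theta,\hat\theta^\star)\le\operatorname{tr}(W\Omega)-\mathbb E_\theta\big[(D-K)_+^2/\xi\big].
$$
The average $\hat\theta_a$ corresponds in (A.8) to $F=a(\xi)Mg$, for which $|F|_*^2=a(\xi)^2\xi$. Since $|g'WAMg|\le\xi$ and $\xi|a'(\xi)|\le a(\xi)$,
$$
\operatorname{div}F=a(\xi)D+2a'(\xi)\,g'WAMg\le a(\xi)(D+2).
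$$
By (A.7), $\mathcal R(\theta,\hat\theta^\star)\le\mathcal R(\theta,\hat\theta_a)+2(K+2)\mathbb E_\theta a(\xi)$. Both claims follow because $K+2\le133\chi^4\le\gamma\kappa_0$. ∎

### A.4 Proof of Theorem 3

Fix $b>0$ and put $\ell=2b\Lambda/(\Lambda-1)$. Let $\psi:\mathbb R\to\mathbb R$ be the continuous function that vanishes on $[-b,b]$, has slope $\Lambda$ on $[b,\ell-b]$, and satisfies $\psi(t+\ell)=\psi(t)+\ell$. Let $\tilde\theta$ apply $\psi$ to each coordinate. It is $\Lambda$-Lipschitz. At every $\theta\in\ell\mathbb Z^m$ its risk is at most $m\Lambda^2\,\mathbb E(|Z_1|-b)_+^2$, where $Z_1$ is standard normal. Choose $b$ so that this is at most $\varepsilon$.

Let $T=X-S(X)$ have risk at most $m$ everywhere. Then $\mathbb E_\theta|S|^2\le4m$, and
$$
0\le\Delta(\theta):=m-\mathcal R(\theta,T)=\mathbb E_\theta\big[2(X-\theta)'S-|S|^2\big]\le2\sqrt{m\,\mathbb E_\theta|S|^2}.
$$
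It suffices to show that $\delta:=\inf_{\theta\in\ell\mathbb Z^m}\Delta(\theta)$ is zero. We adapt the method of Blyth (1951).

Let $\varphi_t$ be the $\mathcal N(0,tI)$ density. Under the prior $\varphi_t$, the observation $X$ has density $\varphi_{1+t}$, and $\mathbb E[X-\theta\mid X]=X/(1+t)$. Averaging $\Delta\ge0$ over this prior and applying the Cauchy–Schwarz inequality gives
$$
\int|S|^2\varphi_{1+t}\le\frac{4m}{1+t}.
$$
For $t\ge1$,
$$
\sum_{\theta\in\ell\mathbb Z^m}\varphi_t(\theta)\varphi_1(x-\theta)=\varphi_{1+t}(x)\sum_{\theta\in\ell\mathbb Z^m}\varphi_{t/(1+t)}\Big(\theta-\frac{tx}{1+t}\Big)\le C\varphi_{1+t}(x),
$$
where $C$ depends only on $\ell$ and $m$. On the lattice, $\mathbb E_\theta|S|^2\ge\delta^2/(4m)$. Therefore
$$
\frac{\delta^2}{4m}\sum_{\theta\in\ell\mathbb Z^m}\varphi_t(\theta)\le\frac{4mC}{1+t}.
$$
As $t\to\infty$ the sum tends to $\ell^{-m}$, so $\delta=0$. ∎

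### A.5 Proof of Theorem 4

Let $g$ and $S$ be the residual and the correction for the set $\{t:Rt\ge0\}$ and the limiting matrices. We first show that for almost every $x$, the correction is jointly continuous in its argument and the matrices at $(x,R,\mathcal J,\Omega,W)$.

For a subset $\iota$ of the constraints, let $P_\iota=\mathcal J^{-1}R_\iota'(R_\iota\mathcal J^{-1}R_\iota')^{-1}R_\iota$, with $P_\emptyset=0$. By the Kuhn–Tucker conditions, $g(x)=P_\iota x$ on the region
$$
(R_\iota\mathcal J^{-1}R_\iota')^{-1}R_\iota x\le0,\qquad R_{-\iota}(x-P_\iota x)\ge0,
$$
and these regions cover $\mathbb R^m$. Call $x$ *regular* if it satisfies one such system strictly. Because $R$ has full row rank, the irregular points lie in finitely many hyperplanes. At a regular point, $g$ and $\nabla g$ are jointly continuous in the point and the matrices.

In the coordinates used in (5) or (7), each $T_s$ is Lipschitz and so maps null sets to null sets. By Fubini's theorem, almost every $x$ is regular and has $y_s$ regular for almost every $s$. For such $s$, the inequality $|y-y'|\le|T_sy-T_sy'|$ shows that $y_s$ is jointly continuous too. If $g(x)\ne0$, continuity of the correction follows from (3) and dominated convergence. If $g(x)=0$ and $x$ is regular, then $Rx>0$ and the correction vanishes in a neighborhood.

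Now let $h=R'(RR')^{-1}c$. Both $g$ and $S$ are invariant under translation by elements of $\ker R$. The continuous mapping theorem gives
$$
\sqrt n(\hat\theta_n^\star-\theta_n)\to_dZ-S(h+Z).
$$
Since $Z-\tilde\lambda=g(h+Z)$, it also gives
$$
\sqrt n(\hat\theta_n(\tau)-\theta_n)\to_dZ-a\big(|g(h+Z)|_W^2\big)\,g(h+Z),\qquad a(t)=\min\{1,\tau/t\}.
$$
The trimmed loss is bounded and continuous. By monotone convergence in $\zeta$, the asymptotic risks of $\hat\theta_n^\star$, $\hat\theta_n(\tau)$ and $\hat\theta_n$ are $\mathcal R(h,\hat\theta^\star)$, $\mathcal R(h,\hat\theta_a)$ and $\operatorname{tr}(W\Omega)$. Theorems 1 and 2 give the stated bound.

Finally, $\nabla g$ has rank $p$ on the nonempty open region where all constraints bind. So the last statement of Theorem 1 applies when $\mathcal J=\Omega^{-1}$ and $p\ge4$. ∎
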